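\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cmd}{\mathrm{cmd}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}
\title{Optimal Characteristic Function Bounds for Moment Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best possible form of the characteristic function bound for the Central Moment Discrepancy (CMD) is determined.
Suppose that two centered distributions on a cube of side one have CMD of order $k$ at most $\varepsilon$.
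The largest difference of their characteristic functions on a frequency ball of any radius $T\geq1$ is found up to a power of $\min\{k,\log(1/\varepsilon)\}$.
It does not depend on the dimension, and its exponent is expressed through the solution of a planar obstacle problem.
The difference jumps from exponentially small to maximal at one frequency, which is $2k$ for exact moments and $(1.4279\ldots)\log(1/\varepsilon)$ for $k=\infty$.
This frequency also gives the exact asymptotics of the worst-case Wasserstein distance, for instance $(2.200\ldots)/\log(1/\varepsilon)$ on an interval with $k=\infty$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

{\it Moment alignment} adapts a model to a new domain by making the moments of its hidden activations similar under the source and the target distribution.
In practice only finitely many moments are compared, and they never agree exactly.
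It is therefore important to know how much an approximate alignment says about the distributions.

Zellinger et al.~\cite{source} address this question for the Central Moment Discrepancy (CMD).
Their Theorem~3 bounds the difference of two characteristic functions on the unit ball of frequencies by $\sqrt m\,e$ times the CMD plus a Taylor remainder, where $m$ is the dimension.
They conclude that the target error is minimized, assuming that the remainder vanishes.
No rate is obtained, since a rate requires control of high frequencies.

We aim at a bound that (a) covers all frequencies, all numbers of moments and all tolerances, and (b) is attained.
Our idea is to encode the support, the number of moments and the tolerance as three constraints on one subharmonic function.
The largest function that meets them governs both the upper and the lower bound.

Our results are the following:
\begin{itemize}
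\item We prove matching non-asymptotic upper and lower bounds for the difference of characteristic functions. They share one exponent and are free of the dimension (Theorem~\ref{thm:main}).
\item We locate the frequency at which the CMD loses all control (Theorem~\ref{thm:band}).
\item We derive the exact asymptotics of the worst-case Wasserstein distance, and its order uniformly in the dimension (Theorem~\ref{thm:wass}). This gives a target error bound with no assumption on a remainder.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} states the problem.
Section~\ref{sec:V} introduces the extremal function.
The results appear in Sections~\ref{sec:main} and~\ref{sec:da}, and their proofs in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

Three lines of research bound distances between distributions by differences of moments.

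The first one expands the characteristic function in a Taylor series~\cite{rachev,source}.
In our setting, with $k$ moments and tolerance $\varepsilon=e^{-L}$, this bounds the difference at frequency $T$ by $\varepsilon e^T+2(T/2)^{k+1}/(k+1)!$.
The bound is informative up to about $\min\{2k/e,L\}$.
We show that neither term of this minimum is the true limit.

A second line approximates test functions by Chebyshev series.
On $[-1,1]$, Kong and Valiant~\cite{kong} bound the Wasserstein distance by $C/k$ plus $C3^k$ times the Euclidean distance of the moment vectors.
Musco et al.~\cite{musco} prove a sharper bound in terms of Chebyshev moments, and a sliced version is given in~\cite{rosenblatt}.
Jin et al.~\cite{jin} show that power moments need exponential accuracy, and logarithmic stability of the Hausdorff moment problem is studied in~\cite{gerth}.
These works are the closest to ours. They determine orders of magnitude.
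Chebyshev truncation with the usual coefficient estimate reaches the frequency $\min\{2k,(1.385\ldots)L\}$.
Our results show that this is optimal for exact moments and is not optimal when the tolerance is the limiting factor.
To our knowledge, the exact exponent and the exact constants for inexact moments have not been determined before.

A third line adds assumptions on the distributions, such as smooth densities of high entropy~\cite{generalization}, and obtains stronger conclusions.
We make no such assumptions.

Our proofs adapt several classical ideas.
The extremal function comes from potential theory with an external field~\cite{saff}, and its monotonicity from the method of moving planes~\cite{serrin}.
The upper bound uses overlapping domains as in Schwarz's alternating method.
The lower bound uses the residual of a differential equation, as in Lanczos' tau method~\cite{lanczos}.
The passage to band-limited functions follows Bernstein's limit theorems~\cite{timan}; see~\cite{gorbachev} for a recent version on the sphere.
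For exact moments in one dimension, our exponent is the classical decay rate of Bessel functions and our Wasserstein constant is that of Favard and Nikolskii~\cite{timan}.

\section{Problem Description}\label{sec:problem}

Let $I=[-1/2,1/2]$ and $\X=I^m$.
For a distribution $\D$ on $\X$, let $\zeta_\D$ be its characteristic function and $c_1(\D)$ its mean.
For $j\geq2$, let $c_j(\D)$ be the vector of all central moments $c_\alpha(\D)=\E_\D[(x-c_1(\D))^\alpha]$ with $|\alpha|=j$.
With the weights chosen in~\cite{source} for a cube of side one, the CMD is
\[
\cmd_k(\D,\D')=\sum_{j=1}^k\norm{c_j(\D)-c_j(\D')}_2 .
\]
For centered distributions and odd $k$, Theorem~3 of~\cite{source} reads
\begin{equation}\label{eq:source}
\sup_{\norm t_1\leq1}|\zeta_\D(t)-\zeta_{\D'}(t)|\leq\sqrt m\,e\,\cmd_k(\D,\D')+\max_{|\alpha|=k+1}\frac{|c_\alpha(\D)|+|c_\alpha(\D')|}{(k+1)!}.
\end{equation}

Throughout, $k\in\{1,2,\ldots,\infty\}$ and $0\leq\varepsilon\leq1/e$.
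We put
\[
L=\log(1/\varepsilon),\qquad n=\min\{k,L\},
\]
and exclude the trivial case $n=\infty$.
Let $\M_m(k,\varepsilon)$ be the set of pairs of centered distributions on $\X$ with $\cmd_k\leq\varepsilon$.
The best bound in terms of $k$ and $\varepsilon$ on the frequency ball of radius $T$ is
\[
\Delta(T)=\sup_{(\D,\D')\in\M_m(k,\varepsilon)}\ \sup_{\norm t_1\leq T}|\zeta_\D(t)-\zeta_{\D'}(t)|.
\]
Our problem is to determine $\Delta(T)$.
A projection argument removes the dimension (see Section~\ref{pf:dim}).

\begin{prop}[Dimension Reduction]\label{prop:dim}
The quantity $\Delta(T)$ does not depend on $m$. Moreover, Eq.~\eqref{eq:source} holds with $1/2$ in place of $\sqrt m\,e$.
\end{prop}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Any dependence on parameters is shown by a subscript.

\section{An Extremal Function for Moment Alignment}\label{sec:V}

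Let $U$ be the closed unit disc in $\mathbb C$.
Two functions describe the extreme cases of the problem.
The first is the Green function $g\geq0$ of the complement of $I$, given by
\[
\cosh g(z)=|z-1/2|+|z+1/2|,\qquad g(iy)=\arsinh 2y\quad(y\geq0).
\]
The second is the continuous function $h$ on $U$ that is $0$ on $I$, is $1$ on $\partial U$ and is harmonic in between.
We show in Section~\ref{pf:V} that
\begin{equation}\label{eq:h}
h(iy)=\frac1J\int_0^y\frac{du}{\sqrt{(u^2+1/4)(1+u^2/4)}}\qquad(0\leq y\leq1),
\end{equation}
where $J=1.40060\ldots$ is the value of the integral at $y=1$.
We set
\[
\gamma=2/J=1.4279\ldots,\qquad s_0=3J/4=1.0504\ldots,\qquad s_1=\max_Ug=\arsinh2=1.4436\ldots
\]

For finite $k$, call a subharmonic function $u$ on $\mathbb C$ {\it admissible} if
\[
u\leq0\ \text{ on } I,\qquad u\leq L\ \text{ on } U,\qquad u(z)\leq k\log|z|+O(1)\ \text{ as }z\to\infty .
\]
The three conditions correspond to the support, the tolerance and the number of moments.
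Let $V$ be the pointwise supremum of all admissible functions.
For $k=\infty$, let $V=Lh$ on $U$.

\begin{prop}[Profile of the Extremal Function]\label{prop:V}
The function $v(y)=V(iy)$ is concave on $[0,1]$ with $v(0)=0$. Its slope $\Theta=v'(0+)$ satisfies
\[
0.97\min\{2k,\gamma L\}\leq\Theta\leq\min\{2k,\gamma L\}.
\]
If $L\geq s_1k$, then $V=kg$ and $\Theta=2k$. If $L\leq s_0k$, then $V=Lh$ on $U$ and $\Theta=\gamma L$.
\end{prop}

We call $\Theta=\Theta(k,\varepsilon)$ the {\it bandwidth} of the CMD. Note that $n\leq\Theta\leq2n$.

\section{The Optimal Characteristic Function Bound}\label{sec:main}

Consider the Legendre transforms
\[
F(T)=\max_{0\leq y\leq1}\big(v(y)-Ty\big),\qquad B(T)=\sup_{y\geq0}\big(k\arsinh2y-Ty\big).
\]
For finite $k$ we have $B(T)=k\arcosh(2k/T)-\sqrt{k^2-T^2/4}$ if $T\leq2k$, and $B(T)=0$ otherwise. For $k=\infty$ we have $B=\infty$.
The maximum principle gives $V\leq kg$, so $0\leq F\leq B$.
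We define
\begin{equation}\label{eq:E}
E(T)=\max\big\{F(T),\min\{L-T,B(T)\}\big\}=\min\big\{B(T),\max\{L-T,F(T)\}\big\}.
\end{equation}
The following theorem is our main result (see Section~\ref{pf:main} for its proof).

\begin{thm}[Optimal Characteristic Function Bound]\label{thm:main}
For all $m$, $k$, $\varepsilon$ and all $T\geq1$,
\[
c\,n^{-3}\,e^{-E(T)}\ \leq\ \Delta(T)\ \leq\ C\,n^{4}\,e^{-E(T)} .
\]
\end{thm}

Two cases illustrate the gain.
At $T=1$ we have $E(1)=\min\{L,k\log(4k/e)\}+O(1)$.
Up to powers of $k$, the optimal remainder is thus $(e/4k)^k$, whereas the remainder in Eq.~\eqref{eq:source} can be $(e/2k)^k$.

For $k=\infty$, fixed $\theta>0$ and $\varepsilon\to0$, we obtain the exact H\"older exponent
\[
\Delta\big(\theta\log(1/\varepsilon)\big)=\varepsilon^{\beta(\theta)+o(1)},\qquad\beta(\theta)=\max_{0\leq y\leq1}\big(h(iy)-\theta y\big).
\]
It equals the Taylor exponent $1-\theta$ for $\theta\leq4/(5J)=0.571\ldots$ and is strictly larger beyond that point.
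It stays positive until $\theta=\gamma$.

At the bandwidth, the bound changes abruptly from exponentially small to the trivial value $2$ (see Section~\ref{pf:band}).

\begin{thm}[Sharp Threshold]\label{thm:band}
For $1\leq T\leq\Theta$,
\begin{equation}\label{eq:below}
\Delta(T)\leq C\,\Theta^4\exp\big(-c\,\Theta\,(1-T/\Theta)^{3/2}\big).
\end{equation}
For every $\delta>0$, we have $\Delta((1+\delta)\Theta)\to2$ as $n\to\infty$.
\end{thm}

Here and below, $n\to\infty$ allows any joint behaviour of $k$ and $\varepsilon$.

\section{Consequences for Domain Adaptation}\label{sec:da}

Let $W_1(P,Q)$ be the infimum of $\E\norm{X-Y}_2$ over all couplings of $P$ and $Q$.
Let $w_m$ be the supremum of $W_1(P,Q)$ over all distributions on $\R^m$ with $\zeta_P(t)=\zeta_Q(t)$ for $\norm t_1\leq1$.
The next theorem is proved in Section~\ref{pf:wass}.

\begin{thm}[Wasserstein Bound]\label{thm:wass}
Let $W_m(k,\varepsilon)$ be the supremum of $W_1$ over $\M_m(k,\varepsilon)$.
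\begin{itemize}
\item[(a)] For fixed $m$, we have $\Theta\,W_m(k,\varepsilon)\to w_m$ as $n\to\infty$. Moreover, $w_1=\pi$ and $w_m\leq7m^{3/2}$.
\item[(b)] For all $m$, $k$ and $\varepsilon$,
\[
\frac{\sqrt m}{230}\min\Big\{1,\frac mn\Big\}\leq W_m(k,\varepsilon)\leq15\sqrt m\,\min\Big\{1,\frac mn\Big\}.
\]
The upper bound also holds for pairs on $\X$ with arbitrary means and $\cmd_k\leq\varepsilon$.
\end{itemize}
\end{thm}

In particular, $W_1(\infty,\varepsilon)\sim\pi J/(2\log(1/\varepsilon))$, where $\pi J/2=2.200\ldots$

Now let $\D_S$ and $\D_T$ be activation distributions on $\X$ with labeling functions $\ell_S$ and $\ell_T$, and suppose that $\cmd_k(\D_S,\D_T)\leq\varepsilon$.
Let $f$ be a classifier such that $|f-\ell_S|$ and $|f-\ell_T|$ are $\Lambda$-Lipschitz.
The expectations of each of these two functions under $\D_S$ and $\D_T$ differ by at most $\Lambda W_1(\D_S,\D_T)$.
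The triangle inequality, used as in~\cite[Theorem~1]{source}, then gives
\[
\E_{\D_T}|f-\ell_T|\leq\E_{\D_S}|f-\ell_S|+\frac{15\,\Lambda\,m^{3/2}}{\min\{k,\log(1/\varepsilon)\}}+\min_{\D\in\{\D_S,\D_T\}}\E_\D|\ell_S-\ell_T| .
\]

\section{Proof Details}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:dim}}\label{pf:dim}

Let $X\sim\D$ and $X'\sim\D'$ be centered, and let $\norm t_1\leq1$.
Then $\langle t,X\rangle$ and $\langle t,X'\rangle$ are centered and take values in $I$.
By the multinomial theorem,
\[
\big|\E\langle t,X\rangle^j-\E\langle t,X'\rangle^j\big|\leq\sum_{|\alpha|=j}\frac{j!}{\alpha!}|t^\alpha|\,|c_\alpha(\D)-c_\alpha(\D')|\leq\norm{c_j(\D)-c_j(\D')}_2 .
\]
So projections map $\M_m(k,\varepsilon)$ into $\M_1(k,\varepsilon)$.
Conversely, placing a one-dimensional pair on a coordinate axis preserves its CMD.
This proves the first claim.

For the second, expand $e^{i\langle t,x\rangle}$ to the odd order $k$.
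The terms of order $0$ and $1$ cancel, and the others contribute at most $\cmd_k/2$.
The remainder is at most $(\E\langle t,X\rangle^{k+1}+\E\langle t,X'\rangle^{k+1})/(k+1)!$.
The multinomial theorem bounds this by the last term of Eq.~\eqref{eq:source}. $\blacksquare$

\subsection{Proof of Proposition~\ref{prop:V}}\label{pf:V}

We first compute $h$. With principal square roots, consider on $U\setminus I$ the differential
\[
\frac{dw}{w\sqrt{1-1/(4w^2)}\,\sqrt{1-w^2/4}} .
\]
It is purely imaginary along both sides of $I$. On $\partial U$ it equals $dw/(w|1-w^2/4|)$, so it is purely imaginary along $\partial U$ as well.
The real part of its integral from $1/2$ is therefore single-valued, harmonic, zero on $I$ and constant on $\partial U$.
Integration along the imaginary axis shows that this function is $Jh$ and proves Eq.~\eqref{eq:h}.
The radial derivative of $h$ on $\partial U$ is
\begin{equation}\label{eq:radial}
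\frac1{J|1-w^2/4|}\in\Big[\frac4{5J},\frac1{s_0}\Big].
\end{equation}

\begin{lem}\label{lem:V}
Let $k<\infty$. Then $V$ is continuous, non-negative and admissible, and it is harmonic in $\{|z|<1\}\setminus I$.
Moreover, $V(x+iy)\geq V(iy)$ for all real $x$ and $y$.
\end{lem}

{\it Proof.}
The zero function is admissible.
By the maximum principle, every admissible $u$ satisfies $u\leq kg$ and $u\leq L+k\log^+|z|$.
Hence $u(\cdot+w)-k\,\omega(|w|)$ is admissible, where
\[
\omega(r)=\log(1+r)+\max\{g(z):\operatorname{dist}(z,I)\leq r\}.
\]
It follows that $|V(z+w)-V(z)|\leq k\,\omega(|w|)$.
As a continuous supremum of subharmonic functions, $V$ is subharmonic, and so it is admissible.

Let $\Psi$ be $0$ on $I$, $L$ on $U\setminus I$ and $\infty$ outside $U$.
Suppose that $V(z)<\Psi(z)$, or that $z\in\{|z|<1\}\setminus I$.
Then the Poisson modification of $V$ in a small disc around $z$ is still admissible.
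By maximality, $V$ is harmonic near $z$.

Fix $a>0$ and write $z^*=2a-\bar z$.
On the half-plane $\re z<a$ we have $|\re z|<\re z^*$, and hence $\Psi(z)\leq\Psi(z^*)$.
Wherever $V(z)>V(z^*)$, it follows that $V(z^*)<\Psi(z^*)$, so $V$ is harmonic near $z^*$.
Thus $(V(z)-V(z^*))^+$ is subharmonic on the half-plane.
It vanishes on the boundary and grows at most logarithmically, so it is zero by the Phragm\'en--Lindel\"of principle.
Taking $z=iy$ and $a=x/2$ proves the inequality for $x>0$. The case $x<0$ follows by symmetry. $\blacksquare$

\medskip
By Lemma~\ref{lem:V}, we have $v''(y)=-\partial_x^2V(iy)\leq0$ for $0<y<1$. For $k=\infty$, concavity follows from Eq.~\eqref{eq:h}.
The maximum principle gives $V\leq\min\{kg,Lh\}$ on $U$, and so $\Theta\leq\min\{2k,\gamma L\}$.

If $L\geq s_1k$, then $kg$ is admissible.
If $L\leq s_0k<\infty$, extend $Lh$ by $L+k\log|z|$ outside $U$.
By Eq.~\eqref{eq:radial}, the radial derivative does not decrease across $\partial U$.
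The extension is also non-negative and zero on $I$, so it is subharmonic and admissible.
This proves both explicit cases.

Finally, let $L=((1-\lambda)s_0+\lambda s_1)k$ with $0<\lambda<1$.
The corresponding convex combination of the extremal functions for $s_0k$ and $s_1k$ is admissible.
Hence $\Theta\geq(3+\lambda)k/2$.
The ratio of this bound to $\min\{2k,\gamma L\}$ is smallest at $L=Jk$, where $\lambda>0.89$ and the ratio exceeds $0.97$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

By Proposition~\ref{prop:dim} we may take $m=1$.

We may also assume $k\leq N:=\lceil4L\rceil$.
Indeed, the moments of order above $N$ contribute at most $2^{1-N}\leq\varepsilon/2$ to the CMD.
So if $(\D,\D')\in\M_1(N,\varepsilon)$, then $((\D+\D')/2,\D')\in\M_1(\infty,\varepsilon)$.
Replacing $k>N$ by $N$ thus changes $\Delta$ by a factor of at most two.
It changes neither $n$ nor $E$, because in both cases $v(y)=Lh(iy)$ and $E=F\geq L-T$.
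From now on, $k$ is finite and $n\leq k\leq5n$.

\medskip
{\bf Step 1: a bound for the Cauchy transform.}
Let $(\D,\D')\in\M_1(k,\varepsilon)$, $\sigma=\D-\D'$ and $\mu_j=\int x^jd\sigma$.
Since $\mu_0=\mu_1=0$, we have
\[
G(z):=z^2\int\frac{d\sigma(x)}{z-x}=\int\frac{x^2\,d\sigma(x)}{z-x}\qquad(z\notin I).
\]
For $|z|>1/2$, split $G=G_1+G_2$ with
\[
G_1(z)=\sum_{2\leq j\leq k}\mu_jz^{1-j},\qquad G_2(z)=\sum_{j>k}\mu_jz^{1-j}.
\]
The functions $\Phi=|G|e^V$ and $\Phi_2=|G_2|e^V$ are subharmonic on their domains, because their logarithms are.

Put $r=1-1/(4k)$ and $M=\max_{|z|=1}\Phi$.
For $|z|\geq r$ we have $|G_1|\leq\varepsilon r^{-k}\leq2\varepsilon$.
Since $V\leq L$ on $U$, it follows that $|\Phi-\Phi_2|\leq2$ for $r\leq|z|\leq1$.
Since $G_2=O(|z|^{-k})$, the function $\Phi_2$ is bounded at infinity.
Its supremum over $|z|\geq r$ is therefore attained on $|z|=r$, and
\begin{equation}\label{eq:outer}
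M\leq4+\max_{|z|=r}\Phi .
\end{equation}

The ellipse $\Gamma=\{g=1/(2k)\}$ lies in $\{|z|<3/4,\ |\im z|<1/k\}$.
Its distance from $I$ is at least $(\cosh(1/(2k))-1)/2\geq1/(16k^2)$.
Hence $\Phi\leq8k^2e^{1/2}\leq14k^2$ on $\Gamma$.
The maximum principle gives $\Phi\leq14k^2+Mh$ between $\Gamma$ and $\partial U$.

By Eq.~\eqref{eq:radial}, and because $h<1$ inside $U$, we have $h\leq1-c/k$ on $|z|=r$.
Eq.~\eqref{eq:outer} now yields $M\leq4+14k^2+(1-c/k)M$, that is, $M\leq Ck^3$.
Consequently $\Phi\leq Ck^3$ between $\Gamma$ and $\partial U$, and $\Phi_2\leq Ck^3$ outside $U$.
We conclude that
\begin{equation}\label{eq:G}
|G(z)|\leq Ck^3e^{-V(z)}+\varepsilon\qquad\text{for all $z$ outside }\Gamma .
\end{equation}

\medskip
{\bf Step 2: the upper bound with $F$.}
Let $1/k\leq y\leq1$.
By Lemma~\ref{lem:V}, Eq.~\eqref{eq:G} and $v(y)\leq L$, we have $|G|\leq Ck^3e^{-v(y)}$ on the line $\im z=y$.
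For $0\leq t\leq T$, close this line by a large lower half-circle, on which $G(z)/z^2=O(|z|^{-3})$.
Cauchy's formula gives
\[
\Big|\int e^{-itx}d\sigma(x)\Big|=\frac1{2\pi}\Big|\int_{\im z=y}e^{-itz}\,\frac{G(z)}{z^2}\,dz\Big|\leq\frac{Ck^3}{y}\,e^{Ty-v(y)}\leq Ck^4e^{Ty-v(y)} .
\]
Negative $t$ follow by conjugation.
For $y<1/k$ the final bound is trivial, since then $v(y)\leq2$.
Thus
\begin{equation}\label{eq:upF}
\Delta(T)\leq Ck^4e^{-F(T)} .
\end{equation}

\medskip
{\bf Step 3: the upper bound with $L-T$ and $B$.}
For $|t|\leq T$, expand $e^{itx}=\sum_jb_j\mathsf T_j(2x)$ in Chebyshev polynomials.
The ellipse $\{g=\arsinh2y\}$ has minor semi-axis $y$.
Cauchy's estimate on it gives $|b_j|\leq2e^{Ty-j\arsinh2y}$ for every $y>0$.

Take $y=1$ and use $|\mathsf T_j(2z)|\leq e^{js_1}$ on $U$.
The partial sum of degree $k$ is then at most $2(k+1)e^T$ on $U$, and so are its monomial coefficients.
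Its integral against $\sigma$ is at most $2(k+1)e^{T-L}$ in modulus.

For the tail, take the maximizer $y$ in the definition of $B(T)$ and put $\rho=\arsinh2y$.
If $\rho\geq1/k$, the tail is at most $2e^{-B(T)}/(e^\rho-1)\leq2ke^{-B(T)}$ on $I$.
Otherwise $B(T)\leq1$, and we use $\Delta\leq2$.
In both cases,
\[
\Delta(T)\leq Ck\big(e^{T-L}+e^{-B(T)}\big).
\]
Together with Eq.~\eqref{eq:upF} and the first formula in Eq.~\eqref{eq:E}, this proves the upper bound.

\medskip
{\bf Step 4: duality.}
For the lower bound we may assume $T\leq2k$, since $\Delta$ is non-decreasing and $E=0$ on $[2k,\infty)$.

Let $f$ be $\cos Tx$ or $\sin Tx$.
Equip $C(I)\times\R^{k-1}$ with the maximum norm.
Let $d$ be the distance of $(f,0)$ from the subspace of all $(p,(\varepsilon a_j)_{2\leq j\leq k})$, where $p=\sum_{j\leq k}a_jx^j$ is real.
By the Hahn--Banach theorem, there is a signed measure $\sigma$ on $I$ of total variation at most $1$ with
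\[
\int d\sigma=\int x\,d\sigma=0,\qquad\sum_{j=2}^k\Big|\int x^jd\sigma\Big|\leq\varepsilon,\qquad\int f\,d\sigma=d .
\]
Add the mirror image of $\sigma^+$ to both $\sigma^+$ and $\sigma^-$, and put the missing mass at $0$.
This gives a pair in $\M_1(k,\varepsilon)$ with difference $\sigma$. Hence $d\leq\Delta(T)$.

Fix $\delta$ with $\Delta(T)<\delta\leq3$.
Combining the two choices of $f$, we obtain a complex polynomial $p=\sum_{j\leq k}a_jz^j$ with
\begin{equation}\label{eq:p}
|p(x)-e^{-iTx}|\leq2\delta\ \text{ on }I,\qquad\varepsilon|a_j|\leq2\delta\ \text{ for }j\geq2 .
\end{equation}
Put $R(z)=\int_0^zp(w)\,dw$ and $q=p+iTR-1$.
The polynomial $q$ has degree at most $k+1$.
The same expression formed from $e^{-iTz}$ vanishes, so $|q|\leq(2+T)\delta\leq4k\delta$ on $I$.
Since $(Re^{iTz})'=(1+q)e^{iTz}$, we have
\begin{equation}\label{eq:tau}
R(iY)\,e^{-TY}=i\int_0^Y\big(1+q(iy)\big)e^{-Ty}\,dy\qquad(Y>0).
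\end{equation}

\medskip
{\bf Step 5: the lower bound with $B$.}
The maximum principle gives $|q|\leq4k\delta\,e^{(k+1)g}$.
Letting $Y\to\infty$ in Eq.~\eqref{eq:tau}, we obtain
\[
\frac1T\leq4k\delta\int_0^\infty e^{(k+1)\arsinh2y-Ty}\,dy .
\]
Let $y_0=4k/T\geq2$.
On $[0,y_0]$ the integrand is at most $(1+4y_0)e^{B(T)}$.
Beyond $y_0$ its logarithmic derivative is at most $-T/2$.
The integral is therefore at most $10y_0^2e^{B(T)}$, and
\begin{equation}\label{eq:lowB}
\delta\geq ck^{-3}e^{-B(T)} .
\end{equation}
For $\varepsilon=0$ we have $E=B$, and letting $\delta\downarrow\Delta(T)$ finishes the proof.

\medskip
{\bf Step 6: the lower bound with $L-T$ and $F$.}
Let $\varepsilon>0$.
Compare the point mass at $0$ with the distribution obtained from it by moving mass $\varepsilon/2$ to each of $\pm1/2$.
This pair has CMD at most $\varepsilon/3$, so $\delta\geq\Delta(1)\geq(1-\cos\frac12)\,\varepsilon$.

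By Eq.~\eqref{eq:p}, the terms of $p$ of degree at least two sum to at most $2k\delta e^L$ on $U$.
Since $|p|\leq7$ on $I$ and $\delta e^L\geq c$, the affine part of $p$ is at most $Ck\delta e^L$ on $I$, and hence on $U$.
Thus $|p|,|R|\leq Ck\delta e^L$ and $|q|\leq Ck^2\delta e^L$ on $U$.

It follows that $\frac k{k+1}\log(|q|/(Ck^2\delta))$ is admissible.
As $V/k\leq s_1$ on $U$, we get $|q(iy)|\leq Ck^2\delta e^{v(y)}$ for $0\leq y\leq1$.
Eq.~\eqref{eq:tau} with $Y=1$ now gives
\[
\frac{1-e^{-1}}{2k}\leq\frac{1-e^{-T}}T\leq Ck\delta\,e^{L-T}+Ck^2\delta\,e^{F(T)} .
\]
Hence $\delta\geq ck^{-3}e^{-\max\{L-T,F(T)\}}$.
Combine this with Eq.~\eqref{eq:lowB} and the second formula in Eq.~\eqref{eq:E}, and let $\delta\downarrow\Delta(T)$. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:band}}\label{pf:band}

On the upper half of the disc $|z|<1/2$, the function $V$ is harmonic and at most $C\Theta$, and it vanishes on the diameter.
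Odd reflection and the interior estimates for harmonic functions give $v(y)\geq\Theta y-C\Theta y^3$ for $0\leq y\leq1/4$.
Choosing $y=c(1-T/\Theta)^{1/2}$ yields $E(T)\geq F(T)\geq c\,\Theta(1-T/\Theta)^{3/2}$.
Eq.~\eqref{eq:below} now follows from Theorem~\ref{thm:main}.

For the second claim, call two distributions $P$ and $Q$ on $\R^m$ {\it matched} if $\zeta_P(t)=\zeta_Q(t)$ for $\norm t_1\leq1$.
A matched pair satisfies
\begin{equation}\label{eq:matched}
\int f\,d(P-Q)=0
\end{equation}
for every bounded continuous $f$ with spectrum in $\{\norm t_1\leq1\}$.
Indeed, for $r<1$ we have $f(r\,\cdot)=f(r\,\cdot)*\psi$ with an even Schwartz function $\psi$ whose spectrum lies in that ball.
Since $\psi*(P-Q)=0$, Eq.~\eqref{eq:matched} holds for $f(r\,\cdot)$, and we let $r\uparrow1$.

The next lemma shows that the CMD cannot separate a matched pair at the scale $1/\Theta$.

\begin{lem}\label{lem:real}
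Let $P$ and $Q$ be matched.
Along any sequence $(k,\varepsilon)$ with $n\to\infty$, there are pairs in $\M_m(k,\varepsilon)$ whose images under $x\mapsto\Theta x$ converge to $(P,Q)$ in total variation.
\end{lem}

{\it Proof.}
Let $P_\Theta$ and $Q_\Theta$ be the images of $P$ and $Q$ under $x\mapsto x/\Theta$, restricted to $\X$.
For a real polynomial $p$ of degree at most $k$, let $a_j$ be the vector of its coefficients of degree $j$, and put
\[
\norm p_*=\max\Big\{\sup_\X|p|,\ \varepsilon\sup_{j\geq2}\norm{a_j}_2\Big\}.
\]
Let $\eta$ be the norm of the functional $p\mapsto\int p\,d(P_\Theta-Q_\Theta)$. We claim that $\eta\to0$.

Take any sequence of polynomials with $\norm p_*\leq1$, and fix $0<r<1$.
If $\varepsilon>0$, the terms of degree at least two sum to at most $2^me^L$ on $\X$.
Hence all coefficients of $p$, including the affine ones, are at most $C_me^L$.
So $|p|\leq C_{m,r}e^L$ on the polydisc of radius $(1+r)/2$, where we take $C_{m,r}\geq1$.

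Let $x,y\in\R^m$ satisfy $\norm x_\infty\leq(1-r)\Theta/2$ and $0<\norm y_\infty\leq r\Theta$, and put
\[
q(w)=p\big(x/\Theta+rwy/\norm y_\infty\big)\big/C_{m,r}.
\]
This polynomial has degree at most $k$, and its modulus is at most $1$ on $I$ and at most $e^L$ on $U$.
Hence $\log|q|\leq V$ on $U$; for $k=\infty$ this is the maximum principle.
Evaluating at $w=i\norm y_\infty/(r\Theta)$ and using $v(s)\leq\Theta s$, we obtain
\[
\big|p\big((x+iy)/\Theta\big)\big|\leq C_{m,r}\,e^{\norm y_\infty/r}.
\]

By Montel's theorem, every subsequence of $p(\cdot/\Theta)$ has a further subsequence that converges locally uniformly to an entire function $f$.
This function is bounded by $1$ on $\R^m$ and satisfies the last estimate for every $r<1$.
By the Paley--Wiener--Schwartz theorem, its spectrum lies in $\{\norm t_1\leq1\}$.
Dominated convergence and Eq.~\eqref{eq:matched} give $\int p\,d(P_\Theta-Q_\Theta)\to0$.
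This proves the claim.

Embed the polynomials isometrically in the product of $C(\X)$ and the $c_0$-sum of the coefficient spaces.
The Hahn--Banach theorem gives a signed measure $\kappa$ on $\X$ and vectors $b_j$ with $|\kappa|(\X)+\sum_j\norm{b_j}_2\leq\eta$ and
\[
\int p\,d(P_\Theta-Q_\Theta-\kappa)=\varepsilon\sum_{j\geq2}\langle a_j,b_j\rangle .
\]
Thus $P_\Theta+\kappa^-$ and $Q_\Theta+\kappa^+$ have the same mass and the same vector $\xi$ of first moments.
The differences of their moment vectors of orders $2$ to $k$ have norms that sum to at most $\eta\varepsilon$.
By dominated convergence, $\xi\to0$.

If $\xi\neq0$, add to both measures an atom of mass $2\norm\xi_\infty$ at $-\xi/(2\norm\xi_\infty)$.
Then divide by the common total mass, which tends to $1$.
The resulting pair is centered, eventually lies in $\M_m(k,\varepsilon)$, and converges as required. $\blacksquare$

\medskip
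Matched pairs can be built from measures on the torus $\R^m/2\pi\mathbb Z^m$.
For $0<\rho<1$, let $\phi$ be a Schwartz probability density with $\zeta_\phi$ supported in $\{\norm t_1<\rho\}$.
Let $\nu$ be a distribution on the torus with Fourier coefficients $\hat\nu(a)=\int e^{i\langle a,\theta\rangle}d\nu$.
Let $P_\nu$ be its periodic extension multiplied by $(2\pi)^m\phi$.
Poisson summation gives
\begin{equation}\label{eq:lift}
\zeta_{P_\nu}(t)=\sum_{a\in\mathbb Z^m}\hat\nu(a)\,\zeta_\phi(t-a).
\end{equation}
So $P_\nu$ is a distribution that projects onto $\nu$.
If $\hat\nu(a)=\hat\nu'(a)$ for $\norm a_1\leq j$, then $\zeta_{P_\nu}(t)=\zeta_{P_{\nu'}}(t)$ for $\norm t_1\leq j+1-\rho$.

Take $m=1$ and the point masses at $0$ and $\pi$, and dilate the two resulting distributions by $1-\rho$.
They are matched, their supports are $(1-\rho)\pi$ apart, and their characteristic functions differ by $2$ at $1/(1-\rho)$.
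Choose $\rho$ with $1/(1-\rho)\leq1+\delta$ and apply Lemma~\ref{lem:real}. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm:wass}}\label{pf:wass}

{\bf The constant $w_m$.}
The density proportional to $(\sin(x/4)/x)^4$ has variance $12$, and its characteristic function vanishes outside $[-1,1]$.
Let $Z$ have independent coordinates with this density.
The members of a matched pair coincide after convolution with the law of $mZ$.
Hence $w_m\leq2m\,\E\norm Z_2\leq7m^{3/2}$.

By Krein's theorem~\cite{timan}, every bounded $1$-Lipschitz function on $\R$ is within uniform distance $\pi/2$ of an entire function of exponential type at most $1$.
Kantorovich duality and Eq.~\eqref{eq:matched} give $w_1\leq\pi$.
The pairs at the end of Section~\ref{pf:band} give $w_1\geq\pi$.

\medskip
{\bf Part (a).}
Lemma~\ref{lem:real} and the lower semicontinuity of the Wasserstein distance give $\liminf\Theta\,W_m(k,\varepsilon)\geq w_m$.

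For the converse, fix $0<\delta<1$ and put $T=(1-\delta)\Theta$.
Let $\psi$ be a real Schwartz function whose Fourier transform is $1$ for $\norm t_1\leq1-\delta$ and $0$ for $\norm t_1\geq1$.
For $(\D,\D')\in\M_m(k,\varepsilon)$, put $\kappa=(\D-\D')*T^m\psi(T\,\cdot)$.

By Fourier inversion and Eq.~\eqref{eq:below}, $\sup|\kappa|$ is exponentially small in $\Theta$.
For $\norm x_\infty\geq1$ and every $A$, we have $|\kappa(x)|\leq C_{\psi,A}T^m(T\norm x_\infty)^{-A}$.
Hence $\int(1+\norm x_2)|\kappa(x)|\,dx=o(1/\Theta)$, uniformly over the pairs.

As $\kappa$ has total mass zero, its positive and negative parts have the same mass $\eta$. Put
\begin{equation}\label{eq:correct}
P=\frac{\D+\kappa^-}{1+\eta},\qquad Q=\frac{\D'+\kappa^+}{1+\eta}.
\end{equation}
These distributions are within Wasserstein distance $o(1/\Theta)$ of $\D$ and $\D'$.
Their characteristic functions agree for $\norm t_1\leq(1-\delta)^2\Theta$.
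By scaling, $W_1(P,Q)\leq w_m/((1-\delta)^2\Theta)$.
Letting $n\to\infty$ and then $\delta\to0$ proves (a).

\medskip
{\bf Part (b), upper bound.}
First let $P$ and $Q$ on $\X$ have equal moments up to order $j$.
Lift them to the torus by $\theta_i=\pm\arccos2x_i$, with independent uniform signs.
The Fourier coefficient of a lift at $a$ is $\E\prod_i\mathsf T_{|a_i|}(2x_i)$, so the coefficients agree for $\norm a_1\leq j$.
The map $\theta\mapsto\frac12\cos\theta$, taken coordinatewise, is $\frac12$-Lipschitz.
Eq.~\eqref{eq:lift} with $\rho\to0$ therefore gives
\begin{equation}\label{eq:exact}
W_1(P,Q)\leq\frac{w_m}{2(j+1)} .
\end{equation}

Next let $p$ have degree at most $j\leq k$, with $|p|\leq1$ on $\X$.
A point $z\in\mathbb C^m$ within $\norm\cdot_\infty$-distance $1$ of $\X$ has $\cosh g(z_i)\leq3$.
So $z=\frac12\cos(\theta+iy)$ with $\norm y_\infty\leq\log6$.
The function $w\mapsto p(\frac12\cos(\theta+wy))$ has exponential type at most $j\log6$ and is bounded by $1$ on $\R$.
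Evaluating it at $w=i$ gives $|p(z)|\leq6^j$.

Let $X\sim\D$ and $X'\sim\D'$ have arbitrary means $\mu$ and $\mu'$ and $\cmd_k\leq\varepsilon$. Put $X''=X'-\mu'+\mu$.
By Parseval's identity, the Taylor coefficients of $p$ at $\mu$ have Euclidean norm at most $6^j$. Hence
\[
|\E p(X)-\E p(X'')|\leq6^j\sum_{l=2}^j\norm{c_l(\D)-c_l(\D')}_2 .
\]
Schwarz's lemma gives $|p(X'')-p(X')|\leq2\cdot6^j\norm{\mu-\mu'}_\infty$.
Together these yield $|\int p\,d(\D-\D')|\leq2\cdot6^j\varepsilon$.

By the Hahn--Banach theorem, some signed measure $\kappa$ on $\X$ of total variation at most $2\cdot6^j\varepsilon$ has the same moments as $\D-\D'$ up to order $j$.
Define $P$ and $Q$ by Eq.~\eqref{eq:correct}. Then Eq.~\eqref{eq:exact} gives
\[
W_1(\D,\D')\leq\frac{7m^{3/2}}{2(j+1)}+2\sqrt m\,6^j\varepsilon .
\]
For $j=\lfloor n/2\rfloor$ we have $6^j\varepsilon\leq e^{-n/10}\leq4/n$, so the right side is at most $15m^{3/2}/n$.
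The bound $\sqrt m$ holds trivially.

\medskip
{\bf Part (b), lower bound.}
Let $\D$ be uniform on $\X$, and let $j=\min\{k,\lceil m+4+2L/\log2\rceil\}$. Then $j\leq m+8n$.
By Tchakaloff's theorem~\cite{tchakaloff}, some distribution $\D'$ on $\X$ with at most $N=\binom{m+j}m$ atoms has the same moments as $\D$ up to order $j$.

For $l>j$ we have
\[
\norm{c_l(\D)-c_l(\D')}_2\leq2^{1-l}\binom{m+l-1}{l}^{1/2}\leq2^{(m+1-l)/2}.
\]
If $j<k$, these terms sum to at most $4\cdot2^{(m-j)/2}\leq\varepsilon$.
So $(\D,\D')\in\M_m(k,\varepsilon)$ in all cases.

The Euclidean unit ball has volume at most $(2\pi e/m)^{m/2}$, and $N\leq(e(m+j)/m)^m$.
The points within distance $s$ of an atom therefore have volume at most $(s/s_*)^m$, where $s_*=m^{3/2}/(e\sqrt{2\pi e}\,(m+j))$.
It follows that
\[
W_1(\D,\D')\geq\int_0^{s_*}\big(1-(s/s_*)^m\big)\,ds\geq\frac{s_*}2\geq\frac{m^{3/2}}{23(2m+8n)}\geq\frac{\sqrt m}{230}\min\Big\{1,\frac mn\Big\}.\quad\blacksquare
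\]

\section{Conclusion}\label{sec:conclusion}

One extremal function determines how well the CMD controls characteristic functions, for every frequency radius $T\geq1$, every number of moments and every tolerance.
Its slope at the origin is the frequency at which control is lost, and the reciprocal of this slope sets the worst-case Wasserstein distance.

Some questions remain open.
The powers of $n$ in Theorem~\ref{thm:main} are not optimized.
For $s_0k<L<s_1k$ the theorems hold as stated, but we have no closed formula for $V$.
We have not evaluated $w_m$ for $m\geq2$.
Finally, the exact exponents assume centered distributions, as does Eq.~\eqref{eq:source}; for arbitrary means we have determined only the order of the Wasserstein distance.

\begin{thebibliography}{99}
\bibitem{gerth} D. Gerth, B. Hofmann, C. Hofmann, S. Kindermann (2021). The Hausdorff moment problem in the light of ill-posedness of type I. arXiv:2104.06029.
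\bibitem{gorbachev} D. V. Gorbachev. Uniform approximation and widths of the classes $H^\omega$ on the sphere. arXiv:2612.43836.
\bibitem{jin} Y. Jin, C. Musco, A. Sidford, A. V. Singh (2023). Moments, random walks, and limits for spectrum approximation. In {\it Conference on Learning Theory}.
\bibitem{kong} W. Kong, G. Valiant (2017). Spectrum estimation from samples. {\it Annals of Statistics}, 45, 2218--2247.
\bibitem{lanczos} C. Lanczos (1938). Trigonometric interpolation of empirical and analytical functions. {\it Journal of Mathematics and Physics}, 17, 123--199.
\bibitem{musco} C. Musco, C. Musco, L. Rosenblatt, A. V. Singh (2024). Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385.
\bibitem{rachev} S. T. Rachev, L. Klebanov, S. V. Stoyanov, F. Fabozzi (2013). {\it The Methods of Distances in the Theory of Probability and Statistics}. Springer.
\bibitem{rosenblatt} L. Rosenblatt, R. T. Witter, C. Musco (2026). Differentially private synthetic data from sliced Chebyshev moments. arXiv:2610.42081.
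\bibitem{saff} E. B. Saff, V. Totik (1997). {\it Logarithmic Potentials with External Fields}. Springer.
\bibitem{serrin} J. Serrin (1971). A symmetry problem in potential theory. {\it Archive for Rational Mechanics and Analysis}, 43, 304--318.
\bibitem{tchakaloff} V. Tchakaloff (1957). Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. {\it Bulletin des Sciences Math\'ematiques}, 81, 123--134.
\bibitem{timan} A. F. Timan (1963). {\it Theory of Approximation of Functions of a Real Variable}. Pergamon Press.
\bibitem{source} W. Zellinger, B. A. Moser, T. Grubinger, E. Lughofer, T. Natschl\"ager, S. Saminger-Platz (2019). Robust unsupervised domain adaptation for neural networks via moment alignment. {\it Information Sciences}, 483, 174--191. arXiv:1711.06114.
\bibitem{generalization} W. Zellinger, B. A. Moser, S. Saminger-Platz (2020). On generalization in moment-based domain adaptation. arXiv:2002.08260.
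\end{thebibliography}
\end{document}
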